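\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Path Complexity of Wiener-Space Cubature Prediction\\ in Fixed State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-discrete Gaussian filter can perform its predict step by solving ordinary differential equations along $N$ precomputed, model-independent paths. Cubature formulae on Wiener space choose these paths to match Brownian iterated integrals up to a degree $m$. With two or more noises, this requires $N$ to be exponential in $m$. We determine how many paths are needed when the state dimension $n$ is fixed. For bounded smooth models with bounded derivatives, the least $N$ giving local weak error $O(\tau^{(m+1)/2})$ satisfies $\log N\asymp m^{n/(n+1)}$. We then fix the forecast length, take $n\ge2$, and consider bounded, uniformly analytic models whose state-dependent noise is uniformly elliptic on a block of coordinates and absent from the others. Positive-weight rules attain worst-case error $\exp(-c(\log N)^{1+1/n})$ for periodic coefficients, and $\exp(-c(\log N)^{1+1/(2n+1)})$ without periodicity. With at least $n-1$ noises, the first rate is optimal up to the constant $c$, and the second up to a factor $\log\log N$ in the exponent. All lower bounds already hold for the predicted mean. The results count paths, and do not bound the cost of constructing them or of integrating along them.
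\end{abstract}

\section{Introduction}

In continuous-discrete filtering, the state of a stochastic differential equation (SDE) is estimated from observations at discrete times. A Gaussian filter carries a mean and a covariance from one observation to the next \cite{ahh}. The Wiener-space cubature Kalman filter (WSC-KF) of Snow, Waxman and Levine \cite{swl} does so by driving each sigma point along $N$ deterministic paths. The paths are computed once and serve every model. A formula of degree $m$ gives a path error $O(\tau^{(m+1)/2})$ over a forecast of length $\tau$. As \cite{swl} points out, the overhead of the method is the number $N$, and in applications $\tau$ is not small. Two questions follow. How many paths does order $m$ require? And how accurate can $N$ precomputed paths be when $\tau$ is fixed?

Earlier work on the first question matches iterated integrals. Lyons and Victoir \cite{lv} bound $N$ by the number of integrals of degree at most $m$. Explicit formulae reach degree $7$ in every noise dimension \cite{fhll}, and the ARCANE algorithm \cite{arcane} reaches degree $19$ for one noise. The general size bounds are exponential in $m$, and with two or more noises every such formula is exponentially large. On the second question, recombination in state space \cite{ll,mn} and related quadratures \cite{mry} give high rates, but their nodes depend on the vector fields. For model-independent paths, the published rates known to us are at most first order. A rate $O(N^{-1})$ is reported in \cite{sk}. For additive noise and Gevrey data, randomized lattice rules have sampling error $O(N^{-1+\epsilon})$ \cite{ody}, and that paper proposes faster rates as a problem for future work.

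We use a feature of the filtering problem that the matching of iterated integrals ignores: the state dimension $n$ is known in advance. A formula of degree $m$ works in all state dimensions at once, which is much more than a filter needs.

The main results are:
\begin{enumerate}
\item \emph{The cost of order $m$.} For $C_b^\infty$ models on $\R^n$, the least number of paths is $\exp(\Theta(m^{n/(n+1)}))$ (Theorem~\ref{thm:order}). Every degree-$m$ formula can be pruned to this size.
\item \emph{The error at a fixed forecast length.} Let $n\ge2$, and let the model be bounded and uniformly analytic, with noise that is uniformly elliptic on the coordinates it enters. Then precomputed paths with positive weights converge faster than every power of $N$. With at least $n-1$ noises, the optimal worst-case error is $\exp(-\Theta((\log N)^{1+1/n}))$ for periodic coefficients. Without periodicity the power is $1+1/(2n+1)$, up to a factor $\log\log N$ (Theorem~\ref{thm:fixed}).
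\item \emph{Gaussian closure does not lower these exponents.} Each lower bound holds even if only the predicted mean is required.
\end{enumerate}

Several ingredients are classical. Subexponential growth of algebras generated by vector fields goes back to Kirillov, Kontsevich and Molev \cite{kkm}, and the same grouping of Taylor terms underlies multi-index B-series \cite{beh}. The upper bound of Theorem~\ref{thm:order} combines such a count with Tchakaloff's theorem. The lower bounds end with the standard device of squaring a polynomial that vanishes at the nodes \cite{stroud}; the work lies in forcing enough such polynomials with only $n$ state coordinates. Theorem~\ref{thm:fixed} also borrows greedy partitions \cite{cll}, coupling by feedback and change of measure \cite{hairer}, and polynomial approximation of holomorphic parameter dependence \cite{cd}.

Section~\ref{sec:pred} describes the predict step, Section~\ref{sec:prelim} defines the two measures of accuracy, and Section~\ref{sec:main} gives the constructions and results. Proofs are in the appendices.

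\section{Continuous-Discrete Prediction}\label{sec:pred}

\subsection{System Dynamics Model}

Between observations the state $x_t\in\R^n$ solves the Stratonovich equation
\begin{equation}\label{eq:sde}
\dd x_t=V_0(x_t)\,\dd t+\sum_{i=1}^d V_i(x_t)\circ\dd W^i_t ,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. The dimensions $n,d\ge1$ are called $d_x,d_b$ in \cite{swl}. We call $V=(V_0,\dots,V_d)$ a \emph{model}. We write $|x|$ for the maximum norm, $|\alpha|$ for the order of a multi-index, and $C_b^\infty$ for bounded functions with bounded derivatives of every order.

\subsection{The Predict Step}

\begin{definition}[Path Rule]
A path rule $Q$ consists of continuous paths $w_1,\dots,w_N:[0,1]\to\R^d$ of bounded variation, starting at $0$, and weights $\lambda_j>0$ with sum $1$. We write $Q[F]=\sum_j\lambda_jF(w_j)$.
\end{definition}

Let $\Phi_{\tau,x_0}(w)$ be the solution at time $\tau$ of \eqref{eq:sde}, started at $x_0$, with $W_t$ replaced by $\sqrt\tau\,w(t/\tau)$. The error on a test function $\psi$ is
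\[
\Err_\tau(\psi)=Q[\psi(\Phi_{\tau,x_0})]-\E\,\psi(x_\tau).
\]

The WSC-KF represents the current Gaussian by sigma points $\zeta_i$ with positive weights $\beta_i$, which reproduce its mean and its covariance $\Sigma_0$. Its predicted mean $\bar x$ and covariance $\bar\Sigma$ are those of the points $\Phi_{\tau,\zeta_i}(w_j)$ with weights $\beta_i\lambda_j$. Let $x_*,\Sigma_*$ be the moments obtained by pushing the Gaussian through the exact transition law. As in \cite{swl}, the spatial errors $\varepsilon_x,\varepsilon_\Sigma$ are the distances from $x_*,\Sigma_*$ to the moments obtained by pushing the sigma points through that law. They do not depend on $Q$.

\section{Accuracy of Precomputed Paths}\label{sec:prelim}

\subsection{Degree and Order}

For a word $I=(i_1,\dots,i_\ell)$ in the letters $0,\dots,d$, let $\|I\|$ be $\ell$ plus the number of zeros. Let $V_I=V_{i_1}\cdots V_{i_\ell}$, as a differential operator. Let $S^I(w)$ be the iterated integral over $[0,1]$, with $w^0_t=t$. For $C_b^\infty$ models, and $\psi$ either polynomial or in $C_b^\infty$, the stochastic Taylor formula \cite{kp,lv} gives, as $\tau\to0$,
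\begin{equation}\label{eq:taylor}
\Err_\tau(\psi)=\sum_{\|I\|\le m}\tau^{\|I\|/2}\,V_I\psi(x_0)\,\bigl(Q[S^I]-\E S^I(W)\bigr)+O(\tau^{(m+1)/2}).
\end{equation}
The rule is a cubature formula of \emph{degree} $m$ if $Q[S^I]=\E S^I(W)$ whenever $\|I\|\le m$. Such formulae exist for all $m$ and $d$ \cite{lv,ht}.

For $d\ge2$ they have at least $2^{\lfloor m/2\rfloor}$ paths. Indeed, the variables $S^I(W)$ with $I\in\{1,2\}^{\lfloor m/2\rfloor}$ are linearly independent. By the shuffle identity the formula reproduces their Gram matrix, which therefore has rank at most $N$.

\begin{definition}[Order in Dimension $n$]
A rule has \emph{order} $m$ in dimension $n$ if $\Err_\tau(\psi)=O(\tau^{(m+1)/2})$ for every $C_b^\infty$ model on $\R^n$, every $x_0$, and every $\psi\in C_b^\infty$. It has \emph{mean order} $m$ if the same holds with $\psi$ ranging over the $n$ coordinate functions.
\end{definition}

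\subsection{Fixed Forecast Length}

For a fixed forecast we take $\tau=1$. Any other value is reached by rescaling the fields, which changes only the constants below. Let $S_\rho=\{x\in\C^n:|\mathrm{Im}\,x|<\rho\}$, and fix $\rho>0$, $M\ge2$ and $0<\kappa\le1$.

\begin{assumption}[Analyticity, Block Ellipticity]\label{as}
The fields $V_0,\dots,V_d$ are real on $\R^n$, and holomorphic and bounded by $M$ on $S_\rho$. For some $p\in\{1,\dots,n\}$, the last $n-p$ rows of the matrix $(V_1,\dots,V_d)$ vanish, and its first $p$ rows form a matrix $G(x)$ with $GG^\top\succeq\kappa I_p$ on $\R^n$.
\end{assumption}

Write $\cA$ for this class of models. It includes elliptic models with state-dependent noise, and models in which some coordinates move only through the drift. A test function is \emph{admissible} if it is real on $\R^n$, holomorphic on $S_\rho$, and bounded there by $(1+|x-x_0|)^2$. This covers the first two moments of $x_1-x_0$. Define
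\[
e(N)=\inf_{Q}\ \sup_{V\in\cA,\ x_0,\ \psi\ \text{admissible}}|\Err_1(\psi)|,
\]
where $Q$ has at most $N$ paths. Define $e_{\rm per}(N)$ in the same way, with the fields required to be $2\pi$-periodic in each coordinate. In both cases the rule is chosen before the model.

\section{Path Complexity of the WSC-KF}\label{sec:main}

\subsection{Constructions}

\textbf{Pruning.} Expand each $V_I\psi(x_0)$ as a polynomial in the derivatives of the fields and of $\psi$. Then collect the terms of \eqref{eq:taylor} by monomial instead of by word. In a fixed dimension there are only subexponentially many monomials. Recombination on their coefficients removes all but that many paths.

\textbf{Bundling.} At a fixed forecast length we expand in the model instead of in $\tau$. The obstacle is that state-dependent noise can make a trajectory very sensitive to the model. To reach accuracy $e^{-L}$, we cut the Brownian path into $O(\sqrt L)$ blocks of moderate sensitivity, and average over one short increment at the end of each block. A shift of that increment can cancel the deviation accumulated during the block. The average over this bundle of paths is therefore close to a holomorphic function of the model. We recombine the bundles on the Taylor coefficients of that function, and then discretize each bundle.

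\subsection{Analysis}

\begin{theorem}[Cost of Order $m$]\label{thm:order}
Let $n,d\ge1$. There are $c,C>0$, depending only on $n$ and $d$, such that the following hold for all large $m$.
\begin{enumerate}
\item[(a)] Every cubature formula of degree $m$ contains at most $\exp(Cm^{n/(n+1)})$ paths which, with new positive weights, form a rule of order $m$ and mean order $m$ in dimension $n$.
\item[(b)] Every rule of order $m$, or of mean order $m$, in dimension $n$ has at least $\exp(cm^{n/(n+1)})$ paths. This remains true if negative weights are allowed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal Error at a Fixed Forecast Length]\label{thm:fixed}
Let $n\ge2$ and $d\ge1$. There are $c,C>0$, depending only on $n,d,\rho,M,\kappa$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(a)] Rules with positive weights and piecewise linear paths give
\[
e_{\rm per}(N)\le\exp\bigl(-c(\log N)^{1+\frac1n}\bigr),\qquad
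e(N)\le\exp\bigl(-c(\log N)^{1+\frac1{2n+1}}\bigr).
\]
\item[(b)] If $d\ge n-1$, then
\[
e_{\rm per}(N)\ge\exp\bigl(-C(\log N)^{1+\frac1n}\bigr),\qquad
e(N)\ge\exp\bigl(-C(\log N)^{1+\frac1{2n+1}}\log\log N\bigr).
\]
These bounds hold even if the supremum is restricted to constant $V_1,\dots,V_d$ and to the error in the mean.
\end{enumerate}
\end{theorem}

Thus accuracy $\epsilon$ over the whole class $\cA$ needs only $\epsilon^{-o(1)}$ precomputed paths. The proofs are in Appendix~\ref{ap:main}. For the filter they give the following counterpart of \cite[Theorem 1]{swl}.

\begin{corollary}[WSC-KF Predict Error]\label{cor}
Let $n\ge2$, $V\in\cA$ and $\tau=1$. Run the predict step with a rule from Theorem~\ref{thm:fixed}(a), and let $\epsilon_N$ be its bound, using the periodic rule only if $V$ is periodic. Then
\[
\|\bar x-x_*\|\le\varepsilon_x+C\epsilon_N,\qquad
\|\bar\Sigma-\Sigma_*\|_F\le\varepsilon_\Sigma+C\bigl(1+\sqrt{\operatorname{tr}\Sigma_0}\bigr)\epsilon_N .
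\]
For any $C_b^\infty$ model and a rule from Theorem~\ref{thm:order}(a), both path terms are $O(\tau^{(m+1)/2})$ as $\tau\to0$.
\end{corollary}

\subsection{Discussion. Scope of the Bounds}

As in \cite{swl,lv,arcane}, size means the number of paths. Pruning leaves the retained paths unchanged, so it does not raise the cost of any one solve. Theorem~\ref{thm:fixed}(a) is an existence result: its paths lie on a very fine mesh, and we do not bound the time needed to build or integrate them. The constants are not optimized, and we make no claim of savings at small $m$ or $N$.

Theorem~\ref{thm:order} needs no ellipticity. Theorem~\ref{thm:fixed} excludes noise that degenerates at some states, as in the numerical example of \cite{swl}. Its lower bounds use one noise-free coordinate, so the fully elliptic subclass might admit faster rates. Finally, Corollary~\ref{cor} concerns one predict step, and does not address the error of the Gaussian closure.

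\section{Conclusion}

In a fixed state dimension, matching all iterated integrals is far more than high-order prediction requires. The number of model-independent paths needed for order $m$ is $\exp(\Theta(m^{n/(n+1)}))$, between polynomial and exponential growth. Under Assumption~\ref{as}, with periodic coefficients and $d\ge n-1\ge1$, the same law governs a fixed forecast length, with $\log(1/\epsilon)$ in place of $m$. It remains open to construct the latter rules efficiently and to close the $\log\log N$ gap in the non-periodic case.

\appendix

\section{Supporting Results}

Constants $c,C>0$ may change from line to line, and depend only on $n,d,\rho,M,\kappa$.

\begin{lemma}[Recombination \cite{bt}]\label{lem:rec}
Let $f_1,\dots,f_D$ be real integrable functions on a probability space. Some probability measure supported on at most $D+1$ points of that space gives each $f_j$ the same integral.
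\end{lemma}

\begin{lemma}[Monomial Count]\label{lem:count}
Take $B$ families of variables, each indexed by $\alpha\in\mathbb N_0^n$, and give a variable with index $\alpha$ the weight $|\alpha|+1$. The number of monomials of total weight at most $D$ is at most $\exp(CB^{1/(n+1)}D^{n/(n+1)})$.
\end{lemma}

\begin{proof}
For $s>0$ the number is at most $e^{sD}\prod_\alpha(1-e^{-s(|\alpha|+1)})^{-B}$. The logarithm of the product is
\[
B\sum_{k\ge1}\frac{e^{-sk}}{k(1-e^{-sk})^n}\le CBs^{-n},
\]
because $u^ne^{-u}(1-e^{-u})^{-n}$ is bounded on $(0,\infty)$. Take $s=(B/D)^{1/(n+1)}$.
\end{proof}

\begin{lemma}[Independent Functionals]\label{lem:ind}
Let $n\ge2$. For a bounded function $u$ on $[0,1]$, let $y=(y^1,\dots,y^{n-2})$ be its successive primitives vanishing at $0$. Let $\theta_1,\dots,\theta_J$ be distinct monomials in $(u,y,t)$, each divisible by $u^2$, and put $\chi_k(u)=\int_0^1\theta_k(u_t,y_t,t)\,\dd t$. Then $\E\,H(\chi(W^1))^2>0$ for every nonzero real polynomial $H$.
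\end{lemma}

\begin{proof}
Suppose that $H(\chi(W^1))=0$ almost surely. Wiener measure has full support, and $\chi$ is continuous under bounded almost-everywhere convergence. Hence $H(\chi(u))=0$ for every bounded piecewise continuous $u$.

Choose finitely many points $(y,t)$, with distinct times in $(0,1)$, such that no nonzero polynomial of degree at most $\max_k\deg\theta_k$ vanishes at all of them. Hermite interpolation gives a polynomial $\bar u$ whose curve $(\bar y_t,t)$ passes through these points.

Add a constant $v$ to $\bar u$ on $[t,t+\delta]$. The right derivative of $\chi_k$ at $\delta=0$ is
\[
g_k(t,v)=\theta_k(\bar u_t+v,\bar y_t,t)-\theta_k(\bar u_t,\bar y_t,t)+v\,l_k(t),
\]
where the polynomial $l_k$ accounts for the change in $y$. Suppose $\sum_ka_kg_k\equiv0$, and put $\theta=\sum_ka_k\theta_k$. Then $u\mapsto\theta(u,\bar y_t,t)$ is affine for each $t$. It is also divisible by $u^2$, so it is zero. The choice of $\bar u$ gives $\theta=0$, that is, $a=0$.

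So the vectors $g(t,v)$ span $\R^J$. By continuity we can select a basis among them with distinct times. Making these $J$ perturbations together gives a polynomial map $(\delta_1,\dots,\delta_J)\mapsto\chi$ for small $\delta_k\ge0$, with invertible differential at $0$. Its image has an interior point, so $H=0$.
\end{proof}

\textbf{Rough Path Estimates.} For a piecewise linear path $w$, let $\|w\|_{a,b}$ be the $5/2$-variation on $[a,b]$, in the Carnot--Carath\'eodory metric, of the step-two signature of $t\mapsto(t,w_t)$. Let $\widehat W$ be the piecewise linear interpolation of $W$ on a uniform mesh of $[0,1]$. We use four standard facts \cite[Chapters 5, 9, 10, 13, 15 and 17]{fv}.
\begin{itemize}
\item[(F1)] For $a\le s\le b$, $\|w\|_{a,b}\le\|w\|_{a,s}+\|w\|_{s,b}$. Also $\|w+h\|_{a,b}\le C(\|w\|_{a,b}+\operatorname{length}(h|_{[a,b]}))$.
\item[(F2)] If $\|w\|_{a,b}\le1$, the solution driven by $w$ satisfies, for $t\in[a,b]$,
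\[
\Bigl|x_t-x_a-\sum_{i=0}^dV_i(x_a)(w^i_t-w^i_a)\Bigr|\le C\|w\|_{a,b}^2,
\]
uniformly over fields bounded in $C_b^3$.
\item[(F3)] For mesh points $a<b$, $\PR(\|\widehat W\|_{a,b}>u)\le Ce^{-cu^2/(b-a)}$, uniformly in the mesh.
\item[(F4)] As the mesh tends to zero, the solution at time $1$ driven by $\widehat W$ converges to $x_1$ in $L^4$, uniformly over fields bounded in $C_b^4$.
\end{itemize}

\section{Main Result Proofs}\label{ap:main}

\subsection{Proof of Theorem~\ref{thm:order}}

\textit{Upper Bound.} By the Leibniz rule,
\[
V_I\psi(x_0)=\sum_{\mathfrak m}c_{I,\mathfrak m}\,\mathfrak m,
\]
where the $\mathfrak m$ are monomials in the derivatives at $x_0$ of $\psi$ and of the components of the $V_i$. The integers $c_{I,\mathfrak m}$ do not depend on the model. If $I$ has length $\ell$, each monomial has $\ell+1$ factors and $\ell$ derivatives in total. Its weight in Lemma~\ref{lem:count} is therefore $2\ell+1$. That lemma, with $B=n(d+1)+1$ and $D=2m+1$, shows that at most $\exp(Cm^{n/(n+1)})$ monomials occur in \eqref{eq:taylor}.

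A monomial determines how often each letter occurs in $I$, and hence determines $\|I\|$. Put $F_{\mathfrak m}=\sum_Ic_{I,\mathfrak m}S^I$. Any finite list of derivatives at $x_0$ is realized by $C_b^\infty$ functions. So by \eqref{eq:taylor}, a rule with real weights has order $m$ in dimension $n$ if and only if
\begin{equation}\label{eq:cond}
Q[F_{\mathfrak m}]=\E F_{\mathfrak m}(W)\quad\text{for every }\mathfrak m\text{ occurring in \eqref{eq:taylor}}.
\end{equation}
These conditions give the same error for polynomial $\psi$, and hence mean order $m$. A formula of degree $m$ satisfies \eqref{eq:cond}. Applying Lemma~\ref{lem:rec} to it, with the functions $F_{\mathfrak m}$, proves (a).

\textit{Reduction from the Mean.} Let $Q$ have mean order $m$, and let $\psi\in C_b^\infty$. For small $\epsilon>0$, the map $x\mapsto x+\epsilon\psi(x)e_1$ is a diffeomorphism that carries $C_b^\infty$ models to $C_b^\infty$ models. It carries solutions to solutions, both for \eqref{eq:sde} and along each $w_j$. The mean errors in the first coordinate, before and after this change of variables, differ by $\epsilon\,\Err_\tau(\psi)$. Hence $Q$ has order $m$.

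\textit{Lower Bound.} Let $Q$ satisfy \eqref{eq:cond}. Fix an integer $R\ge1$ and put $J=R^n$. We use only the first noise, and start at $0$.

For $n\ge2$, take the state $(u,y^1,\dots,y^{n-2},z)$, with $y^0=u$ and
\[
\dd u=\dd W^1,\qquad\dd y^l=y^{l-1}\dd t,\qquad\dd z=\Bigl(1+\sum_{k=1}^J\epsilon_k\theta_k(u,y,z)\Bigr)\dd t .
\]
Here the $\theta_k$ are $u^2$ times the monomials of degree less than $R$ in each of the $n$ variables. Let $\chi_k$ be as in Lemma~\ref{lem:ind}.

For $n=1$, take $\dd z=\dd t+\sum_{k=1}^R\epsilon_kz^{k-1}\circ\dd W^1$ and $\chi_k(w)=\int_0^1t^{k-1}\dd w^1_t$. Then $\chi(W)$ is a nondegenerate Gaussian vector, so the conclusion of Lemma~\ref{lem:ind} holds here too.

For a polynomial $\psi$, define the formal series $T\psi=\sum_Is^{\|I\|}V_I\psi(0)S^I$. By \eqref{eq:cond},
\begin{equation}\label{eq:formal}
Q[T\psi]\equiv\E\,T\psi(W)\pmod{s^{m+1}}.
\end{equation}
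On a path of bounded variation, $T\psi$ is the Taylor series in $s$ of $\psi(X_1)$, where $\dd X=s^2V_0\dd t+sV_1\dd w^1$. Consequently $T$ is multiplicative, and
\[
Tz=s^2+\sum_k\epsilon_ks^{d_k}\chi_k+(\text{terms of degree at least two in }\epsilon),
\]
with integers $d_k\le CR$. These are polynomial identities among iterated integrals, so they also hold for the Stratonovich integrals of $W$.

For a multi-index $\nu$ with $|\nu|=r$, the coefficient of $\epsilon^\nu$ in $(Tz-s^2)^r$ is
\[
\frac{r!}{\nu!}\,s^{\sum_k\nu_kd_k}\chi^\nu .
\]
Expand this power by the binomial theorem and apply \eqref{eq:formal} to $1,z,\dots,z^r$. We obtain $Q[\chi^\nu]=\E\chi^\nu$ whenever $\sum_k\nu_kd_k\le m$. With $R=\lfloor cm^{1/(n+1)}\rfloor$ and $c$ small, this covers every $\nu$ with $|\nu|\le2J$.

If $N<2^J$, some nonzero multilinear polynomial $H$ vanishes at all the points $\chi(w_j)$. Then $0=Q[H(\chi)^2]=\E H(\chi)^2>0$, a contradiction. So $N\ge2^{R^n}$, which proves (b). The signs of the weights were never used. \qed

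\subsection{Proof of Theorem~\ref{thm:fixed}(a)}

For each large integer $L$ we construct a rule with error at most $Ce^{-L}$ and
\begin{equation}\label{eq:size}
\log N\le CL^{\frac n{n+1}}\ \text{ (periodic case)},\qquad
\log N\le CL^{\frac{2n+1}{2n+2}}\ \text{ (general case)}.
\end{equation}
Solving for $L$ then gives the theorem. Both classes are invariant under translation, so we take $x_0=0$. Fix $p$ and write $x=(y,z)\in\C^p\times\C^{n-p}$. The rule depends on $p$ only through Step 3, where we impose the conditions for all $p$ together.

Fix a lattice $(2\pi/k)\mathbb Z^n$, with $k$ an integer and spacing at most $\rho/16$. For a lattice point $v$, let $\D_v=\{x\in\C^n:|x-v|<\rho/4\}$. We apply (F2) on $\C^n=\R^{2n}$ after a smooth cutoff, treating a complex driver as a real one with fields $V_i$ and $\sqrt{-1}\,V_i$. This gives a constant $\eta>0$ with the following property.

\begin{itemize}
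\item[(L)] Let the fields be holomorphic and bounded by $M+1$ on $\D_v$. Let the starting point be within $\rho/8$ of $v$, and let $\|w\|_{a,b}\le2\eta$. Then the solution moves by at most $\min(\rho/32,C\|w\|_{a,b})$ and satisfies (F2). It depends holomorphically on the starting point, the fields and the driver.
\end{itemize}

\textit{Step 1: Blocks.} Put $\Delta=L^{-4}$. Choose the mesh of $\widehat W$ to divide $\Delta$, and so fine that replacing $W$ by $\widehat W$ changes $\E\psi(x_1)$ by at most $e^{-L}$ for all models and admissible $\psi$. This is possible by (F4), since $|\nabla\psi|\le C(1+|x|)^2$ on $\R^n$.

Let $a_1=0$. Let $b_k$ be the first multiple of $\Delta$ after $a_k$ with $\|\widehat W\|_{a_k,b_k}>\eta$, or $1$ if there is none. If $b_k<1$, put $a_{k+1}=b_k+\Delta$ and continue. We call $[a_k,b_k]$ a \emph{segment}, $[b_k,a_{k+1}]$ a \emph{cell}, and their union a \emph{block}. There are $K$ cells and $K+1$ blocks; the last block has no cell and may be empty.

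On cell $k$, the path is a bridge plus a linear path with increment $\sqrt\Delta\,\xi_k$. The \emph{skeleton} $\omega$ consists of the increment paths on the segments and of the bridges. Whether an interval is a cell depends only on earlier segments, and a Gaussian increment is independent of its bridge. So the \emph{inputs} $\xi_1,\xi_2,\dots$ can be drawn as independent standard Gaussian vectors, independent of $\omega$.

Put $K_0=\lceil A\sqrt L\rceil$ and $\square=[-L,L]^d$. Call $\omega$ \emph{good} if $K\le K_0$, every segment has norm at most $2\eta$, and every bridge has norm at most $1/L$. By (F1), the last two conditions hold if every interval $[j\Delta,(j+1)\Delta]$ has norm at most $c/L$. By (F3), this fails with probability at most $CL^4e^{-cL^2}$.

If $K>K_0$, at least half of the first $K_0$ segments exceed the level $\eta$ within time $2/K_0$. Conditioning successively on the past and using (F3), we get
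\[
\PR(K>K_0)\le2^{K_0}\bigl(Ce^{-cK_0}\bigr)^{K_0/2}\le e^{-2L}
\]
for a large constant $A$.

Let $\mu$ be the law of $\omega$ given that it is good, and let $\gamma$ be the standard Gaussian law conditioned on $\square$. We also write $\gamma$ for its products. Define
\[
F_\omega(V,\psi)=\int\psi\bigl(\Phi_{1,0}(\omega,\xi)\bigr)\,\gamma(\dd\xi).
\]
The event that $\omega$ is good and $\xi_1,\dots,\xi_{K_0}\in\square$ has probability $1-O(e^{-2L})$. The solutions have uniformly bounded fourth moments, so Cauchy--Schwarz gives
\begin{equation}\label{eq:red}
\Bigl|\E\psi(x_1)-\int F_\omega(V,\psi)\,\mu(\dd\omega)\Bigr|\le Ce^{-L}.
\end{equation}

For a good skeleton and a complex input with $|\xi_k|\le3L$, the driver on cell $k$ has norm at most $C/L$, by (F1). So (L) applies to every segment and cell. All trajectories below stay within $C\sqrt L$ of the origin, where $|\psi|\le CL$.

\textit{Step 2: Feedback.} Put $r=L^{-4}$. Attach to each lattice point $v$ a model $\bar V^v\in\cA$ with the given $p$. Also attach fields $U^v$ that are holomorphic on $\D_v$, lie within $r$ of $\bar V^v$ there, and have no noise in the $z$ coordinates.

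Fix a good skeleton, a first block $k_0$, and inputs $\xi_k\in\square$. We define two trajectories from time $a_{k_0}$.
\begin{itemize}
\item The \emph{reference} trajectory $\bar X=(\bar Y,\bar Z)$ starts at a real point of norm $O(\sqrt L)$. In block $k$ it uses the input $\xi_k$ and the model $\bar V^{v_k}$. Here $v_k$ is the lattice point nearest to $\bar X(a_k)$, with a fixed rule for ties.
\item The \emph{controlled} trajectory $X=(Y,Z)$ starts at a complex point within $r$ of that real point. In block $k$ it uses the fields $U^{v_k}$ and the input $\xi_k+h_k$, where
\[
h_k=-L^2\,\bar G^\top(\bar G\bar G^\top)^{-1}\bigl(Y(b_k)-\bar Y(b_k)\bigr)
\]
and $\bar G$ is the noise matrix of $\bar V^{v_k}$ at $\bar X(b_k)$.
\end{itemize}
We claim that
\begin{equation}\label{eq:shadow}
\sup_t|X(t)-\bar X(t)|\le Cr,\qquad|h_k|\le CL^{-2}.
\end{equation}

Suppose that $|X(a_k)-\bar X(a_k)|\le E$, where $r\le E=O(r)$. By (L) and Cauchy's estimates, the difference is at most $CE$ on the segment. Hence $|h_k|\le CL^2E$.

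On the cell, let $x$ be the starting point, $U$ the fields and $\xi$ the input. The displacement is a holomorphic function of these, of size $O(1/L)$ for $|\xi|\le3L$. So Cauchy's estimates keep the difference below $CE$ on the cell as well. By (F2), the end point is
\[
x+L^{-2}\sum_{i=1}^dU_i(x)\xi^i+\mathcal R(x,U,\xi),\qquad|\mathcal R|\le CL^{-2},
\]
with $\mathcal R$ holomorphic. Subtract the $y$ components of this expression for the two trajectories. The term $L^{-2}\bar Gh_k$ cancels $Y(b_k)-\bar Y(b_k)$. The rest of the middle term contributes at most $CL^{-2}\cdot E\cdot L$. The change in $\mathcal R$ is at most $CL^{-2}(E+|h_k|/L)$. Therefore
\[
|Y(a_{k+1})-\bar Y(a_{k+1})|\le CE/L\le E.
\]
The $z$ coordinates move only through the drift, so
\[
|Z(a_{k+1})-\bar Z(a_{k+1})|\le E\bigl(1+C(a_{k+1}-a_k)\bigr).
\]
Induction with $E=re^{Ca_k}$ proves \eqref{eq:shadow}.

For a measurable set $\Xi$ of input sequences in the product of the cubes $\square$, define
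\[
\mathcal I(\Xi)=\int_\Xi\psi(X(1))\prod_k\exp\bigl(-\xi_k\cdot h_k-\tfrac12h_k\cdot h_k\bigr)\,\gamma(\dd\xi),
\]
where the dot product is bilinear. It has two properties.

\begin{itemize}
\item[(I1)] With the reference fixed, $\mathcal I(\Xi)$ is holomorphic in the controlled starting point, the fields $U^v$ and $\psi$. If $|\psi|\le CL$ on $\D_{v_{K+1}}$, then $|\mathcal I(\Xi)|\le CL\,\gamma(\Xi)$.
\item[(I2)] Suppose the controlled starting point is real, every $U^v$ equals one model $V\in\cA$, $\psi$ is admissible, and $\Xi$ is the whole product. Then $\mathcal I(\Xi)$ is within $e^{-2L}$ of the $\gamma$-average of $\psi$ at time $1$, for the model $V$ run from that point without feedback.
\end{itemize}

Property (I1) follows from (L) and \eqref{eq:shadow}, because the exponents sum to $O(K_0/L)$.

For (I2), the shift $h_k$ is real and depends only on earlier inputs. So $\xi\mapsto\xi+h$ is injective and preserves Lebesgue measure. Solving for one input at a time shows that its image contains the product of the cubes $[-L+1,L-1]^d$. The image also lies in the product of the cubes $[-L-1,L+1]^d$. The exponential factor is the ratio of the Gaussian densities at $\xi+h$ and $\xi$. After the change of variables, the two integrals thus differ only in their domains, by a set of Gaussian measure $O(K_0e^{-cL^2})$ on which the integrand is $O(L)$.

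\textit{Step 3: Recombining Skeletons.} The Taylor coefficients of $V\in\cA$ at a real point satisfy $|V_\alpha|\le M\rho^{-|\alpha|}$. Hence there is a finite net $\mathcal N\subset\cA$, with the given $p$, such that every model with this $p$ has some $\bar V\in\mathcal N$ with
\begin{equation}\label{eq:net}
\sum_\alpha|V_\alpha-\bar V_\alpha|(\rho/2)^{|\alpha|}\le r/2
\end{equation}
at the origin. Only the orders $|\alpha|\le C\log L$ need to be resolved, so $\log|\mathcal N|\le C(\log L)^{n+1}$. Given $V$, choose at each lattice point $v$ a translated net element $\bar V^v$ satisfying \eqref{eq:net} at $v$. If $V$ is periodic, make this choice periodically.

A \emph{label} $\pi$ is a possible itinerary $v_1=0,v_2,\dots,v_{K+1}$, with $K\le K_0$, together with a net element for each point visited. Consecutive points are a bounded distance apart, so
\begin{equation}\label{eq:labels}
\log\#\{\text{labels}\}\le C\sqrt L\,(\log L)^{n+1}.
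\end{equation}
Let $\Xi_{\omega,\pi}$ be the set of inputs for which the reference trajectory from $0$, run with the net elements of $\pi$, has the itinerary of $\pi$. This set does not depend on $V$. Call $\pi$ \emph{compatible} with $V$ if its net elements are the chosen $\bar V^v$. The sets of the compatible labels partition the inputs. By (I2), with $U^v=V$,
\[
F_\omega(V,\psi)=\sum_{\pi\text{ compatible}}\mathcal I(\Xi_{\omega,\pi})+O(e^{-2L}).
\]

Fix a compatible label. Take as variables the Taylor coefficients of $V-\bar V^v$ at the points $v$ of its itinerary, and those of $\psi$ at the last point. Multiply each variable of index $\alpha$ by $s^{|\alpha|+1}$, where $s\in\C$ and $|s|<2$. By \eqref{eq:net}, the resulting fields stay within $r$ of $\bar V^v$ on $\D_v$. The resulting test function is $O(L)$ on $\D_{v_{K+1}}$.

By (I1), $\mathcal I(\Xi_{\omega,\pi})$ becomes a holomorphic function of $s$, bounded by $CL\,\gamma(\Xi_{\omega,\pi})$. At $s=1$ it differs from its Taylor polynomial of degree $3L$ by at most $CL2^{-3L}\gamma(\Xi_{\omega,\pi})$. Expand $\mathcal I$ in multilinear forms of $(U-\bar V,\psi)$. This shows that the Taylor polynomial, evaluated at $s=1$, is a polynomial $\mathcal P_{\omega,\pi}$ of weight at most $3L$ in the variables. Its coefficients depend only on $\omega$ and $\pi$, and they are real, bounded and measurable in $\omega$. Summing over labels,
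\begin{equation}\label{eq:poly}
F_\omega(V,\psi)=\sum_{\pi\text{ compatible}}\mathcal P_{\omega,\pi}(V,\psi)+O(e^{-L}),
\end{equation}
uniformly in good $\omega$, in $V$ and in $\psi$.

A label has $B=O(\sqrt L)$ families of variables. In the periodic case, points congruent modulo $2\pi$ carry the same variables, so $B=O(1)$. By Lemma~\ref{lem:count} and \eqref{eq:labels}, the logarithm of the total number of coefficients is at most
\[
CB^{1/(n+1)}L^{n/(n+1)}+C\sqrt L\,(\log L)^{n+1}.
\]
Since $n\ge2$, this satisfies the bounds in \eqref{eq:size}. Apply Lemma~\ref{lem:rec} to $\mu$ and all these coefficients. We obtain a probability measure $\mu'$ on good skeletons whose number of atoms also satisfies \eqref{eq:size}. By \eqref{eq:poly}, the estimate \eqref{eq:red} holds with $\mu'$ in place of $\mu$.

\textit{Step 4: Discretizing Inputs.} Partition $\square$ into cubes of side $r$. On each cube, use Lemma~\ref{lem:rec} to replace $\gamma$ by a finitely supported positive measure with the same moments up to degree $3L$. The result is a probability measure $\gamma'$ with at most $L^C$ atoms.

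For a good skeleton, replace the laws of $\xi_1,\dots,\xi_K$ by $\gamma'$, one at a time and in this order. At stage $k$, fix the earlier inputs. Let $f(\xi_k)$ be the $\gamma$-average of $\psi$ at time $1$ over the later inputs.

On a small cube with centre $\xi^0$, apply Step 2 from block $k+1$, with $U^v=\bar V^v=V$. Start the reference at the end point of cell $k$ for the input $\xi^0$. Start the controlled trajectory at the end point for a complex input $\xi$ with $|\xi-\xi^0|\le r$. By Cauchy's estimates, these two points are within $CL^{-2}r\le r$ of each other. By (I1) and (I2), $f$ is within $e^{-2L}$ on the cube of a function that is holomorphic and $O(L)$ on $|\xi-\xi^0|<r$. The cube lies in $|\xi-\xi^0|\le r/2$, so there $f$ is within $Ce^{-2L}$ of a polynomial of degree $3L$.

Each replacement thus costs $O(e^{-2L})$, and all of them together cost $O(e^{-L})$. The final rule consists of the paths $(\omega,\xi)$, with $\omega$ weighted by $\mu'$ and the inputs weighted independently by $\gamma'$. It does not depend on $V$ or $\psi$. Each skeleton carries at most $L^{CK_0}=\exp(O(\sqrt L\log L))$ paths, so \eqref{eq:size} holds. \qed

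\subsection{Proof of Theorem~\ref{thm:fixed}(b)}

Let $Q$ have $N$ paths. Let $\mathsf e$ be its worst error in the mean, over the models of the class in question with constant $V_1,\dots,V_d$. Write $x=(y,z)\in\R^{n-1}\times\R$. We use only the first $n-1$ components of $W$ and of the paths. Let $\theta$ be real on $\R^n$, and holomorphic and bounded on $S_{2\rho}$, with supremum $\|\theta\|$ there. In the periodic case, $\theta$ is also periodic. Put
\[
\chi_\theta(w)=\int_0^1\theta(w_t,t)\,\dd t .
\]

\textit{Step 1: The Rule Integrates Products.} We show that, for an absolute constant $\vartheta>0$ and all $r\ge1$,
\begin{equation}\label{eq:prod}
\Bigl|(Q-\E)\prod_{l=1}^r\chi_{\theta_l}\Bigr|\le\mathsf e^{\vartheta}C^r\prod_{l=1}^r\|\theta_l\| .
\end{equation}
Let $\|\theta\|\le1$ and $\epsilon_0=\min(1/2,\rho)$. For real $|\epsilon|\le\epsilon_0$, the model
\[
\dd y=\dd W,\qquad\dd z=(1+\epsilon\theta(y,z))\,\dd t,\qquad x_0=0,
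\]
belongs to the class.

Let $g$ be real on $\R$, $2\pi$-periodic, and holomorphic with $|g|\le\rho/6$ on $|\mathrm{Im}\,z|<2\rho$. Then $|g'|\le1/3$ on $|\mathrm{Im}\,z|<3\rho/2$. By contraction, $z\mapsto z+g(z)$ has a holomorphic inverse from $|\mathrm{Im}\,z|<\rho$ into that strip. In the coordinate $z+g(z)$ the drift is $(1+g')(1+\epsilon\theta)$, of modulus at most $2$. So the transformed model also belongs to the class. Subtracting the two mean errors gives $|\Err_1(g(z))|\le2\mathsf e$.

Take $g$ proportional to $\sin^r(z-1)$, and put $f(\epsilon)=(Q-\E)\sin^r(z_1-1)$. We have shown that $|f|\le C^r\mathsf e$ on $(-\epsilon_0,\epsilon_0)$. Along every real path, $z_1$ is holomorphic in $|\epsilon|<\epsilon_0$, with
\[
|z_1-1|\le|\epsilon|,\qquad z_1-1=\epsilon\chi_\theta+O(\epsilon^2).
\]
So $|f|\le2$ on this disc, and the coefficient of $\epsilon^r$ in $f$ is $(Q-\E)\chi_\theta^r$.

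By the two-constants theorem \cite[Section 4.3]{ransford}, a holomorphic function bounded by $1$ on a disc and by $u$ on a diameter is bounded by $u^\vartheta$ on the concentric disc of half the radius. With Cauchy's estimate, this gives $|(Q-\E)\chi_\theta^r|\le C^r\mathsf e^\vartheta$. Polarization costs a factor $r^r/r!\le e^r$ and proves \eqref{eq:prod}.

\textit{Step 2: Interpolation Points.} We need many points that support interpolation in $n$ variables, and that Brownian motion can visit at low cost. Let $R=2^\ell$ with $\ell\ge1$, and let $P\ge1$ be an integer. Put
\[
q=2^{-n-1},\qquad\sigma=\frac1{2P},\qquad J=PR^n,\qquad B=R\log(2P).
\]
Let $\mathcal C=\{\sigma\sum_{i=1}^\ell b_iq^i:b_i\in\{0,1\}\}$. To each $u\in\mathcal C^n$ associate the point $(y,t)$ with
\[
y=(u_1,\dots,u_{n-1}),\qquad t=u_n+\sum_{l<n}2^lu_l .
\]
The $i$th digit of $t/\sigma$ in base $1/q$ lies in $\{0,\dots,2^n-1\}$ and encodes the $i$th bits of all the $u_l$. So $0\le t<\sigma/2$. If two points first differ at digit $i$, then
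\begin{equation}\label{eq:lip}
|t-t'|\ge\sigma q^i/2,\qquad|y-y'|\le2\sigma q^i\le4|t-t'|.
\end{equation}
Take $P$ \emph{clusters}, namely the translates of this set by $(je_1,j\sigma)$ for $0\le j<P$. List their points as $x_k=(y_k,t_k)$, with $0=t_1<\dots<t_J<1/2$. The first point is the origin.

For $u\in\mathcal C$, consider the Lagrange function
\[
s\mapsto\prod_{u'\in\mathcal C\setminus\{u\}}\frac{\sin(s-u')}{\sin(u-u')}.
\]
Exactly $2^{\ell-i}$ points $u'$ first differ from $u$ at digit $i$. So the denominator has modulus at least $\prod_i(\sigma q^i/4)^{2^{\ell-i}}\ge e^{-CB}$. Multiply such functions in the $n$ coordinates $y^1,\dots,y^{n-1}$ and $z-\sum_l2^ly^l$, and translate to the cluster of $x_k$. This gives a periodic function $\Lambda_k$ with $\|\Lambda_k\|\le e^{CB}$. It equals $1$ at $x_k$ and $0$ at the other points of that cluster. Define
\[
\theta_k=\Lambda_k^2\,\sin(y^1-y_k^1)\,e^{-a(y^1-y_k^1)^2},
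\]
with $a=0$ if $P=1$, and $a$ a large constant multiple of $B$ otherwise.

Within the cluster of $x_k$, the derivative $\partial_{y^1}\theta_k$ equals $1$ at $x_k$ and $0$ at the other points. At the points of other clusters $|y^1-y^1_k|\ge1/2$, so the Gaussian factor makes this derivative small. Since $J\le e^{CB}$, we can arrange that
\begin{equation}\label{eq:dual}
\|\theta_k\|\le e^{CB},\qquad\bigl|\partial_{y^1}\theta_k(x_l)-\mathbf 1_{k=l}\bigr|\le\frac1{4J}.
\end{equation}
For $P=1$ the $\theta_k$ are periodic. Write $\chi=(\chi_{\theta_1},\dots,\chi_{\theta_J})$.

\textit{Step 3: Nondegeneracy.} We show that every real multilinear polynomial $H$ whose coefficient vector has Euclidean norm $1$ satisfies
\begin{equation}\label{eq:gram}
\E\,H(\chi(W))^2\ge e^{-C(BJ+P^2)}.
\end{equation}
Let $\delta=e^{-AB}$ for a large constant $A$, and let $I_k=[t_k,t_k+\delta]$. By \eqref{eq:lip}, $\delta$ is at most half of every gap $t_{k+1}-t_k$. Let $\varphi_k$ be the tent function on $I_k$ of height $\sqrt\delta/2$; its integral is $\delta^{3/2}/4$. The midpoint construction of Brownian motion gives
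\[
W=\widetilde W+\sum_kg_k\varphi_ke_1,
\]
where the $g_k$ are independent standard Gaussians, independent of $\widetilde W$.

Let $\mathcal E$ be the event that $|\widetilde W-y_k|\le6\sqrt\delta$ on $I_k$ for all $k$. It contains the event that $|W-y_k|\le2\sqrt\delta$ on $I_k$ for all $k$. Start from any point within $2\sqrt\delta$ of $y_k$ at time $t_k+\delta$. Within a cluster, \eqref{eq:lip} shows that $W$ is within $\sqrt\delta$ of $y_{k+1}$ at time $t_{k+1}$ with probability at least $c\,\delta^{(n-1)/2}$. It then stays within $2\sqrt\delta$ of $y_{k+1}$ on $I_{k+1}$ with probability at least $c$. Each of the $P-1$ moves between clusters covers a bounded distance in time at least $1/(8P)$, and costs a further factor $e^{-CP}$. By the Markov property,
\[
\PR(\mathcal E)\ge e^{-C(BJ+P^2)}.
\]

Fix $\widetilde W\in\mathcal E$. For $g\in[-1,1]^J$,
\[
4\delta^{-3/2}\frac{\partial\chi_k}{\partial g_l}
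=4\delta^{-3/2}\int_{I_l}\partial_{y^1}\theta_k(W_t,t)\,\varphi_l(t)\,\dd t
=\partial_{y^1}\theta_k(x_l)+O(e^{CB}\sqrt\delta),
\]
with constants independent of $A$. By \eqref{eq:dual}, for large $A$ this matrix is within $1/(2J)$ of the identity in each entry. So the map $g\mapsto4\delta^{-3/2}(\chi(W)-\chi(\widetilde W))$ is the identity plus a $1/2$-Lipschitz map in the maximum norm. It is injective and its Jacobian determinant is at most $(3/2)^J$. By the contraction principle its image contains $[-1/2,1/2]^J$.

Hence $\E[H(\chi)^2\mid\widetilde W]$ is at least $c^J$ times the average of $H^2$ over the cube with centre $\chi^0=\chi(\widetilde W)$ and half-side $h=\delta^{3/2}/8$. That average equals
\[
\sum_{S\subset\{1,\dots,J\}}(h^2/3)^{|S|}\bigl(\partial_SH(\chi^0)\bigr)^2 .
\]
The coefficients of $H$ are recovered from the numbers $\partial_SH(\chi^0)$ by a tensor product of $J$ matrices of size $2\times2$, each of norm at most $1+|\chi^0|\le e^{CB}$. So the average is at least $e^{-CBJ}$. This proves \eqref{eq:gram}.

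\textit{Step 4: Conclusion.} Suppose $2^J>N$. Choose $H$ as in Step 3, vanishing at all the points $\chi(w_j)$, so that $Q[H(\chi)^2]=0$. The polynomial $H^2$ has degree at most $2J$, and the absolute values of its coefficients sum to at most $2^J$. By \eqref{eq:prod}, \eqref{eq:dual} and \eqref{eq:gram},
\[
e^{-C(BJ+P^2)}\le\E H(\chi)^2\le\mathsf e^\vartheta e^{CBJ},
\]
and so $\mathsf e\ge e^{-C(BJ+P^2)}$.

In the periodic case take $P=1$. Then $J=R^n$ and $BJ+P^2\le CR^{n+1}$. In the general case take $P=R^{n+1}$. Then $J=R^{2n+1}$ and $BJ+P^2\le CR^{2n+2}\log R$. In each case, let $R\ge2$ be the least power of $2$ with $J>\log_2N$. This gives the two stated bounds. \qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\zeta$ be a sigma point drawn with the weights $\beta_i$, and let $D$ be the displacement from $\zeta$ over the forecast. The components of $D$ and $DD^\top$ are admissible test functions. So their conditional means given $\zeta$, under the rule and under the exact law, differ by at most $\epsilon_N$. The bound on the mean follows. Next,
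\[
\operatorname{Cov}(\zeta+D)=\Sigma_0+\operatorname{Cov}(\zeta,D)+\operatorname{Cov}(D,\zeta)+\E[DD^\top]-\E D\,\E D^\top .
\]
By Cauchy--Schwarz, each cross term changes by at most $C\sqrt{\operatorname{tr}\Sigma_0}\,\epsilon_N$. The last two terms change by at most $C\epsilon_N$, since $|\E D|\le C$. The triangle inequality adds the spatial errors. For a rule from Theorem~\ref{thm:order}(a), the same argument applies, with \eqref{eq:taylor} and \eqref{eq:cond} at each sigma point. \qed

\end{document}
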